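# An Exponential Quantum Query Advantage for Cardinality-Constrained Binary Optimization of Every Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for cardinality-constrained binary optimization are usually measured by their calls to an oracle for the objective. We prove an exponential quantum advantage in this measure for worst-case objectives of every fixed degree. For $n$ variables, cardinality $k=\Theta(n)$ and polynomially bounded values, $\operatorname{poly}(\log n,1/\epsilon)$ quantum queries determine the objective at all feasible points, up to $\epsilon$ times its coefficient $\ell_1$ norm. Only feasible strings are queried, and no sparsity, density or sign condition is assumed. This gives a $(1-\epsilon)$-approximation for every bounded-arity constraint satisfaction problem with such a cardinality constraint, and a global guarantee for the quartic risk parity model. Classical algorithms need $n/\operatorname{polylog}n$ queries even to estimate the optimal value of a quadratic objective. We also show that polynomial dependence on $1/\epsilon$ and on $n/k$ is necessary. The main tool is a classical algorithm that learns any tensor of fixed order in cut norm from polylogarithmically many noisy tensor–vector products.

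## I. Introduction

Choosing exactly $k$ of $n$ items to optimize a polynomial covers portfolio selection, densest $k$-subgraph and Max-Bisection. Grover adaptive search (GAS) solves such problems by repeated calls to a circuit that evaluates the objective [1, 2]. Yuan, Wu, Chen, Cheng and Barnes [3] confine this search to the feasible subspace, which lowers the number of calls from $2^{n/2}$ to about $\binom nk^{1/2}$. They treat a quartic objective by placing the search inside the alternating direction method of multipliers (ADMM). Two questions remain. Their exponential improvement is over another Grover search, and not over classical algorithms. Their hybrid method reaches a stationary point, and they leave its optimality gap open.

In this article, we give a different hybrid method, which has an exponential query advantage over all classical algorithms and a guaranteed optimality gap. We consider *binary polynomial programming with fixed cardinality* (BPP-FC),

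$$
\min_{\mathbf x\in\mathcal S}\ f(\mathbf x)=\sum_{|I|\le d}c_I\prod_{i\in I}x_i,\qquad \mathcal S=\{\mathbf x\in\{0,1\}^n:|\mathbf x|=k\}. \tag{1}
$$

The degree $d$ is fixed, the coefficients are unknown, and the values of $f$ on $\mathcal S$ are $m$-bit integers. Write $\|f\|_1=\sum_{I\ne\emptyset}|c_I|$. We take $1\le k\le n/2$, since complementing all variables multiplies $\|f\|_1$ by at most $2^d$.

Our main result is Theorem 9. Given a bound $W\ge\|f\|_1$, it uses

$$
\left(\frac nk\cdot\frac{m\log n}{\epsilon}\right)^{C_d} \tag{2}
$$

quantum queries to compute a function $\tilde f$ with $|f-\tilde f|\le\epsilon W$ everywhere on $\mathcal S$. Here $C_d$ depends only on $d$. Optimizing $\tilde f$ needs no further queries, although it may take exponential time. The result applies in particular to the *risk parity model* of [3],

$$
g(\mathbf x)=\sum_{i\ne j}\big(x_i(\boldsymbol\Sigma\mathbf x)_i-x_j(\boldsymbol\Sigma\mathbf x)_j\big)^2+\lambda\Big(\tfrac12\mathbf x^\intercal\boldsymbol\Sigma\mathbf x-\boldsymbol\mu^\intercal\mathbf x\Big). \tag{3}
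$$

When only queries are counted, the proper baseline is interpolation, which takes $\mathcal O(n^d)$ classical queries. Quantum algorithms learn linear functions exponentially faster [4, 5], but learning a multilinear polynomial of degree $d$ over a fixed finite field takes $\Theta(n^{d-1})$ quantum queries [6].

The closest earlier work concerns graphs. Lee, Santha and Zhang [7] obtain matrix–vector products from quantum cut queries. They use polylogarithmically many queries to decide connectivity and to learn graphs of polylogarithmic degree. Plevrakis, Ragavan and Weinberg [8] show that finding a near-maximum cut takes $\tilde\Theta(n)$ classical cut queries. Superpolynomial oracle separations are also known for search and optimization problems built from algebraic codes [9, 10]. Bounded low-degree functions can be learned in mean square from $\mathcal O(\log n)$ samples [11], but a mean-square guarantee does not locate the optimum. We know of no earlier polylogarithmic bound for Eq. (1) with any $d\ge2$.

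Our proof borrows several ideas. Correcting a hypothesis with cut-norm witnesses goes back to Frieze and Kannan [12]. Rebuilding an assignment from a small sample comes from approximation schemes for dense instances [13, 14], and related arguments appear in sparse transference [15]. Repeated halving is used in matrix approximation [16], and description-length bounds in adaptive data analysis [17].

We add two steps. Strongly correlated pairs of variables are removed by lowering the order of the tensor. The remainder is learned at all sampling levels together, so that errors add across levels and do not multiply.

Section II defines the oracles. Section III reduces BPP-FC to learning tensors and contains the whole quantum part. Section IV gives the classical learning loop. Section V counts the resources and proves the lower bounds, and Section VI concludes.

## II. Value oracles and marginal oracles

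**Value oracle.** A query applies

$$
\hat O_f|\mathbf x\rangle|a\rangle=|\mathbf x\rangle|a\oplus f(\mathbf x)\rangle\qquad(\mathbf x\in\mathcal S).
$$

This is the value encoding from which the GAS sign oracle is built [2, 3]. On infeasible strings we let $\hat O_f$ act as the identity. Computation between queries is free, for classical and quantum algorithms alike. Implicit constants may depend on $d$ and on the order $r$ below.

**Tensors.** Let $V=V_1\sqcup\dots\sqcup V_r$ be a finite set of *vertices* split into $r$ *modes*. A tensor $T$ of order $r$ has a real entry $T_e$ for each $e\in V_1\times\dots\times V_r$. For $\mathbf w\in\mathbb R^V$, define

$$
(T\circ\mathbf w)_e=T_e\prod_jw_{e_j},\qquad T(\mathbf w)=\sum_e(T\circ\mathbf w)_e,\qquad \mathsf M_i(T)_v=\sum_{e:\,e_i=v}T_e .
$$

The vector $\mathsf M_i(T)\in\mathbb R^{V_i}$ is the $i$-th *marginal*. Products of vectors, and products of tensors, are entrywise. We use $\|T\|_1=\sum_e|T_e|$ and the *cut norm*

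$$
\|T\|_\square=\max_{\mathbf w\in[-1,1]^V}|T(\mathbf w)|\le\|T\|_1 .
$$

The maximum is attained at a sign vector, and

$$
\|\mathsf M_i(T\circ\mathbf w)\|_1\le\|T\circ\mathbf w\|_\square\le\|\mathbf w\|_\infty^r\|T\|_\square . \tag{4}
$$

Let $\deg_T(v)$ be the sum of $|T_e|$ over tuples containing $v$. For $u\ne v$, let $\deg_T(u,v)$ be the sum over tuples containing both.

**Marginal oracle.** An *envelope* of $T$ is a tensor $E$ with $E_e\ge|T_e|$ for all $e$ and $\|E\|_1\le1$. It need not be known to the algorithm. A *marginal query* is a pair $(\mathbf w,i)$ with $\mathbf w\in\mathbb Q^V$. It has *range* $b$ if its nonzero entries have modulus in $(2^{-b},2^b]$. An answer $\mathbf z$ is *$\eta$-accurate* if

$$
\|\mathbf z-\mathsf M_i(T\circ\mathbf w)\|_1\le\eta\,\|E\circ\mathbf w\|_1. \tag{5}
$$

An *$\eta$-oracle* for $T$ is a fixed map $\mathsf O$ that assigns an $\eta$-accurate answer to every query, for one envelope $E$.

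## III. Quantum marginals for polynomial programming with fixed cardinality

In this section, we write the objective as a short sum of tensors whose marginals can be measured inside the feasible subspace. Put $\nu=\lceil n/k\rceil$.

**Theorem 1 (Reduction to marginal queries).** *There is a constant $C=C(d)$ with the following property. Let $W\ge\|f\|_1$ be positive, let $0<\epsilon\le1/2$, and suppose $n\ge(\nu/\epsilon)^C$. Without queries, one can sample a point $\mathbf x^0\in\mathcal S$ and at most $(\nu/\epsilon)^C$ triples $(V^s,c_s,\mathbf y^s)$. Here $V^s$ has at most $n$ vertices and at most $d$ modes, $0<c_s\le\nu^CW$, and $\mathbf y^s:\mathcal S\to[-C\nu,C\nu]^{V^s}$. Together with $f$, these data define tensors $T^s$ on $V^s$ such that:*

*(i) With probability at least $0.99$, every $\mathbf x\in\mathcal S$ satisfies*

$$
\Big|f(\mathbf x)-f(\mathbf x^0)-\sum_sc_sT^s(\mathbf y^s(\mathbf x))\Big|\le\epsilon W/2. \tag{6}
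$$

*(ii) Each $T^s$ has an envelope for which, given $0<\eta,\beta\le1/2$, any query of range $b$ can be answered $\eta$-accurately with probability at least $1-\beta$. This takes $(bm\log(n/\beta)/\eta)^{\mathcal O(1)}$ calls to $\hat O_f$.*

The next two subsections prove (i) and (ii).

### A. Feasible exchanges

Relabel the coordinates by a uniformly random permutation. Let $\mathbf x^0$ be the indicator of $Z=\{1,\dots,k\}$. Take a bounded-degree graph $\Gamma_0$ on $Z$ in which every set $U$ with $|U|\le k/2$ has $\Omega(|U|)$ outgoing edges [18]. Choose a surjection $\phi:[n]\setminus Z\to Z$ with fibres of size at most $\nu$, and a representative $\iota(a)\in\phi^{-1}(a)$ for each $a\in Z$.

Define a bipartite graph $\Gamma$ between $Z$ and its complement. Its edges are $(\phi(u),u)$ for $u\notin Z$, and $(a',\iota(a))$ for each edge $\{a<a'\}$ of $\Gamma_0$. Its maximum degree is $\Delta=\mathcal O(\nu)$. An edge $(a,u)$ stands for exchanging item $a$ for item $u$. For a vector $\mathbf y$ indexed by the edges, put

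$$
\mathbf x(\mathbf y)=\mathbf x^0+\sum_{(a,u)\in\Gamma}y_{(a,u)}(\mathbf 1_u-\mathbf 1_a).
$$

If $\mathbf y$ is the indicator of a matching, then $\mathbf x(\mathbf y)\in\mathcal S$.

Every $\mathbf x\in\mathcal S$ equals $\mathbf x(\mathbf y)$ for some real $\mathbf y$ with $\|\mathbf y\|_\infty=\mathcal O(\nu)$. To see this, consider

$$
\mathbf x-\mathbf x^0-\sum_{u\notin Z}x_u(\mathbf 1_u-\mathbf 1_{\phi(u)}).
$$

This vector is supported on $Z$, sums to zero, and has entries of modulus at most $\nu$. By expansion and the max-flow min-cut theorem, it is the net outflow of a flow on $\Gamma_0$ carrying $\mathcal O(\nu)$ on each edge. Finally, $\mathbf 1_a-\mathbf 1_{a'}$ is the difference of the exchanges $(a',\iota(a))$ and $(a,\iota(a))$. Fix one such vector $\mathbf y(\mathbf x)$ for each $\mathbf x$.

Expand $q(\mathbf y)=f(\mathbf x(\mathbf y))$ as a formal polynomial. Then

$$
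\|q\|_1\le W':=(1+\Delta)^dW.
$$

Form $q^\circ$ by replacing every positive exponent by 1 and then deleting the monomials whose edges do not form a matching. The two polynomials agree on indicators of matchings, and $\|q^\circ\|_1\le W'$.

A term $c_I$ of $f$ is affected only if two elements of $I$ lie within distance two in $\Gamma$. Under the random relabelling, this has probability at most $d^2\Delta^2/n$. Hence

$$
\mathbb E\|q-q^\circ\|_1\le2d^2\Delta^2W'/n. \tag{7}
$$

Properly colour the edges of $\Gamma$ with $\Delta$ colours. To sample a *frame* of order $r$, choose $r$ colours independently and uniformly, and give each item an independent uniform label in $[r]$. Let $V_j$ consist of the edges of the $j$-th chosen colour whose two ends have label $j$. Then $V=\bigsqcup_jV_j$ is a matching. The tensor of the frame is

$$
T_{(\alpha_1,\dots,\alpha_r)}=q^\circ_{\{\alpha_1,\dots,\alpha_r\}}/W',
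$$

where $q^\circ_I$ denotes a coefficient of $q^\circ$. A frame with an empty mode contributes zero.

Each matching of size $r$ occurs as an entry with probability exactly $p_r=r!\,(\Delta r^2)^{-r}$. Sample $J$ independent frames of each order $1\le r\le d$. Give them coefficients $c_s=W'/(Jp_r)$, and let $\mathbf y^s(\mathbf x)$ be the restriction of $\mathbf y(\mathbf x)$ to $V^s$.

Each coefficient of $\sum_sc_sT^s(\mathbf y)$ is then an unbiased estimate of the corresponding $q^\circ_I$, with standard deviation at most $|q^\circ_I|/\sqrt{Jp_{|I|}}$. The constant term of $q^\circ$ is $f(\mathbf x^0)$. By Eq. (7), the expected maximum over $\mathcal S$ of the left side of Eq. (6) is therefore at most

$$
\nu^{\mathcal O(1)}W\,(n^{-1}+J^{-1/2}).
$$

Take $J$ to be a sufficiently large constant power of $\lceil\nu/\epsilon\rceil$. Markov's inequality proves (i).

### B. Oracle

We first estimate all mean derivatives of a function at once, each to a precision set by its own unknown scale. The circuit is a Boolean form of gradient estimation [5], and the scale is selected by Lepski's rule [19]. Write $\partial_v\Phi=\Phi|_{y_v=1}-\Phi|_{y_v=0}$.

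**Proposition 2.** *Let $\Phi:\{0,1\}^U\to\mathbb Z$ satisfy $|\Phi|\le2^{m'}$. Let $\mathbf y$ have independent bits with means $p_v\in[\tau/2,1/2]$, and let $0<\sigma<1$. Using $\mathcal O(m'\tau^{-1}\sigma^{-6}\log(m'|U|/\beta))$ phase gates $e^{i\vartheta\Phi}$, one can estimate every $\mathbb E\,\partial_v\Phi(\mathbf y)$ to within $8\sigma^2\max|\partial_v\Phi|$, with total failure probability at most $\beta$.*

*Proof.* In the state $\sum_{\mathbf y}\sqrt{\Pr(\mathbf y)}\,e^{i\vartheta\Phi(\mathbf y)}|\mathbf y\rangle$, the Pauli operator $\hat Y_v$ has expectation

$$
2\sqrt{p_v(1-p_v)}\ \mathbb E\sin(\vartheta\,\partial_v\Phi).
$$

The prefactor is at least $\sqrt\tau$, and all the $\hat Y_v$ can be measured together. By Hoeffding's inequality, the stated number of runs gives estimates $S_v(\vartheta)$ of $\mathbb E\sin(\vartheta\,\partial_v\Phi)$ to within $\sigma^3$, for all $v$ and all $\vartheta=\sigma2^{-j}$ with $0\le j\le m'+1$.

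Fix $v$, and consider the intervals with centre $S_v(\vartheta)/\vartheta$ and radius $2\sigma^3/\vartheta$. Intersect them in increasing order of $\vartheta$ for as long as the intersection is nonempty. Return its point of least modulus.

Put $D=\max|\partial_v\Phi|$. Since $|\sin t-t|\le|t|^3/6$, every interval with $\vartheta D\le\sigma$ contains the true mean. If $D=0$, the output is therefore zero. Otherwise $1\le D\le2^{m'+1}$, and the largest such $\vartheta$ exceeds $\sigma/(2D)$. Its interval contains both the mean and the output, and has length at most $8\sigma^2D$. ∎

Fix a frame of order $r$. For $\mathbf y\in\{0,1\}^V$, inclusion–exclusion gives

$$
\Phi(\mathbf y):=\sum_{X\subseteq[r]}(-1)^{r-|X|}f\big(\mathbf x(\mathbf y\,\mathbf 1_{\bigcup_{j\in X}V_j})\big)=\sum_{I\in\mathcal I}q^\circ_I\prod_{\alpha\in I}y_\alpha,
$$

where $\mathcal I$ consists of the subsets of $V$ of size at most $d$ that meet every mode. All the evaluation points are feasible. Thus $\Phi$ is integer-valued, $|\Phi|\le2^{m+r}$, and $e^{i\vartheta\Phi}$ costs $2^{r+1}$ calls to $\hat O_f$.

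Assign each $I\in\mathcal I$ to one tuple $e\in V_1\times\dots\times V_r$ contained in it. Let $E_e$ be the sum of $|q_I^\circ|/W'$ over the sets assigned to $e$. This is an envelope of $T$.

Consider a query $(\mathbf w,i)$ of range $b$. Split each mode according to the sign and dyadic size of $w_v$. This splits the query into $\mathcal O(b^r)$ pieces, over which both $\mathsf M_i(T\circ\mathbf w)$ and $\|E\circ\mathbf w\|_1$ are additive. After rescaling each mode, we may assume that $w_v\in(1/2,1]$ on the support $U$ of $\mathbf w$. Then

$$
F:=\frac1{W'}\sum_{I\in\mathcal I,\ I\subseteq U}|q^\circ_I|\le2^r\|E\circ\mathbf w\|_1.
$$

Apply Proposition 2 with $p_v=\tau w_v$, holding the variables outside $U$ at zero. For $v\in U\cap V_i$,

$$
\frac{p_v}{\tau^rW'}\,\mathbb E\,\partial_v\Phi=\frac1{W'}\sum_{\substack{I\in\mathcal I\\ v\in I\subseteq U}}q^\circ_I\,\tau^{|I|-r}\prod_{u\in I}w_u .
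$$

The terms with $|I|=r$ sum to $\mathsf M_i(T\circ\mathbf w)_v$. Summed over $v$, the other terms contribute at most $d\tau F$ in modulus, and the estimation errors at most $8d\sigma^2\tau^{-r}F$. Choosing $\tau=\eta/(2^{r+1}d)$ and $\sigma^2=\tau^{r+1}/8$ gives Eq. (5). This proves Theorem 1. ∎

## IV. Multilevel learning from marginals

In this section, we give the classical part of the method. Call the order $r$ *learnable* if there is a constant $C$ for which the following holds. For every $\Lambda\ge2$ and every $|V|\le2^\Lambda$, a randomized algorithm makes at most $\Lambda^C$ queries of range at most $\Lambda^C$. Given any $\Lambda^{-C}$-oracle for a tensor $T$ of order $r$, it returns $\hat T$ with

$$
\Pr\big[\|T-\hat T\|_\square\le1/\Lambda\big]\ge1-1/\Lambda .
$$

Order 1 is learnable with the single query $\mathbf w=\mathbf 1$. From now on, let $r\ge2$ and assume that order $r-1$ is learnable.

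For $\mathbf a\in\mathbb R_{\ge0}^V$ and $\theta>0$, define the compact convex set of *diffuse* tensors

$$
\mathcal K(\mathbf a,\theta)=\{D:\ \deg_D(v)\le a_v\ \text{ and }\ \deg_D(u,v)\le\theta a_v\ \text{ for all }v\text{ and }u\ne v\}.
$$

The induction hypothesis lets us learn everything except a diffuse part.

**Proposition 3 (Decomposition).** *There is a number $1\le A_0\le\Lambda^{\mathcal O(1)}$, depending only on $r$ and $\Lambda$, and a constant $C$ with the following property. Let $0<\theta,\zeta\le1/2$ and $Q=(\Lambda/(\theta\zeta))^C$. From at most $Q$ queries of range at most $Q$ to a $Q^{-1}$-oracle for $T$, one can compute $\mathbf a$ and a tensor $R$ such that, with probability at least $1-\zeta$,*

$$
\|\mathbf a\|_1\le A_0,\qquad\|T-R-D\|_\square\le\zeta .
$$

*Here $D\in\mathcal K(\mathbf a,\theta)$ is obtained by setting some entries of $T$ to zero.*

*Proof.* *Step 1: finding heavy pairs.* Appendix A gives a number $1\le K\le\Lambda^{\mathcal O(1)}$ and a procedure with the following property. For a set $X\supseteq V_i$, it estimates $\deg_{T\circ\mathbf 1_X}(v)$ for all $v\in V_i$. With exact answers, each estimate lies between the true value and $K$ times that value, except with probability exponentially small in the number of queries. Each query satisfies $\mathbb E\|E\circ\mathbf w\|_1\le K$.

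Run this procedure with $X=V$ for every mode, and let $a_v$ be twice the estimate.

Next use Count-Min hashing [20]. For each $i\ne j$, take $\mathcal O(\Lambda+\log(1/\zeta))$ independent random partitions of $V_j$ into $\lceil8K/\theta\rceil$ buckets. Run the procedure with $X$ equal to $V\setminus V_j$ together with each bucket in turn. For $v\in V_i$ and $u\in V_j$, let $\operatorname{score}(v,u)$ be the least estimate at $v$ among the buckets containing $u$.

In one partition, the other members of the bucket of $u$ contribute at most $\theta\deg_T(v)/(4K)$ with probability at least $1/2$. So, with exact answers and with probability at least $1-\zeta/4$, all estimates are valid and all pairs satisfy

$$
\deg_T(u,v)\le\operatorname{score}(v,u)\le K\deg_T(u,v)+\tfrac\theta4\deg_T(v). \tag{8}
$$

The estimates are medians and minima of scaled absolute values of the answers. Noise therefore changes any estimate at $v$ by at most $\mathrm{err}_v$, a constant times the sum of the absolute errors of all answers at $v$. By Eq. (5) and Markov's inequality, if $C$ is large enough then

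$$
\sum_v\mathrm{err}_v\le\theta\zeta/8
$$

with probability at least $1-\zeta/4$. In that case $\|\mathbf a\|_1\le A_0:=2(rK+1)$.

Call $v$ *reliable* if $\mathrm{err}_v\le\theta\deg_T(v)/4$. A reliable vertex has $a_v\ge\deg_T(v)$. The unreliable vertices have total degree at most $\zeta/2$.

For each $v$ and each other mode, list the $\ell=\lceil4K/\theta\rceil$ vertices of highest score, or the whole mode if it is smaller. Suppose that $v$ is reliable and $\deg_T(u,v)>\theta\deg_T(v)$. Then the noisy score of $u$ exceeds $\frac34\theta\deg_T(v)$. By Eq. (8), any $u'$ with such a score has $\deg_T(u',v)>\theta\deg_T(v)/(4K)$. Fewer than $\ell$ vertices of one mode have this property, so $u$ is on the list of $v$.

Let $\chi_{ij}$ be the 0/1 tensor indicating that $e_j$ is on the list of $e_i$. Put

$$
T^*=T\prod_{i\ne j}(1-\chi_{ij}).
$$

Obtain $D$ from $T^*$ by deleting the entries that contain an unreliable vertex. Then $D\in\mathcal K(\mathbf a,\theta)$ and $\|T^*-D\|_1\le\zeta/2$. It remains to learn $T-T^*$.

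*Step 2: lowering the order.* Each $\chi_{ij}$ is a sum of at most $\ell$ tensors $\chi_\pi(e)=\mathbb 1[e_j=\pi(e_i)]$, where the maps $\pi:V_i\to V_j$ are known. For uniform random signs $\boldsymbol\omega\in\{\pm1\}^{V_j}$, we have $\chi_\pi(e)=\mathbb E\,\omega_{\pi(e_i)}\omega_{e_j}$. Multiplication by $\chi_\pi$ therefore does not increase the cut norm.

Order the pairs $(i,j)$ arbitrarily and telescope:

$$
T-T^*=\sum_{(i,j)}T\chi_{ij}\prod_{(i',j')<(i,j)}(1-\chi_{i'j'}).
$$

It suffices to learn each of the at most $r^2\ell$ tensors $T\chi_\pi$ with cut-norm error $2\zeta'$ and failure probability $\zeta'$, where

$$
\zeta'=\frac{\zeta}{8r^2\ell(1+\ell)^{r^2}} .
$$

Substituting these approximations in the sum defines $R$.

Fix $\pi$. Let $T^\pi$ be the tensor of order $r-1$ obtained by setting $e_j=\pi(e_i)$ and dropping mode $j$. Any tensor $H$ on the remaining modes lifts to a tensor of order $r$ supported on $e_j=\pi(e_i)$. The lift of $T^\pi$ is $T\chi_\pi$. Lifting does not increase the cut norm, because a test vector enters mode $i$ through the products $w_vw_{\pi(v)}\in[-1,1]$. We thus only need to learn $T^\pi$.

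By Hoeffding's inequality, there are $J=\mathcal O(\Lambda/\zeta'^2)$ sign vectors $\boldsymbol\omega^c$ whose correlations $\operatorname{cor}(u,u')=J^{-1}\sum_c\omega^c_u\omega^c_{u'}$ have modulus at most $\zeta'$ for all $u\ne u'$. Define

$$
T'_{e}=\sum_{u\in V_j}T_{(e,u)}\operatorname{cor}(\pi(e_i),u),\qquad E'_e=\sum_{u\in V_j}E_{(e,u)} .
$$

Then $\|T'-T^\pi\|_1\le\zeta'$, and $E'$ is an envelope of $T'$.

Given a query vector $\mathbf w$ for $T'$, form $\mathbf w^c$ by multiplying $w_v$ by $\omega^c_{\pi(v)}$ on $V_i$ and placing $\boldsymbol\omega^c$ on $V_j$. Every marginal of $T'\circ\mathbf w$ is the average over $c$ of the same marginal of $T\circ\mathbf w^c$. Moreover, $\|E\circ\mathbf w^c\|_1=\|E'\circ\mathbf w\|_1$. Averaging $J$ answers therefore turns an $\eta$-oracle for $T$ into an $\eta$-oracle for $T'$. The induction hypothesis, with parameter $\max\{\Lambda,1/\zeta'\}$, finishes the proof. ∎

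To learn the diffuse part, we repeatedly subsample the vertices and keep one hypothesis for each level. Whenever two consecutive hypotheses disagree, queries reveal one that is wrong. Before correcting it, we rebuild the witness from a very small sample. The hypothesis then depends so weakly on the next subsampling step that this step cannot hide its error.

Set

$$
B=10\Lambda,\quad A=BA_0,\quad L_0=\lceil6\ln(2^\Lambda B)\rceil,\quad\delta=\frac1{2\Lambda L_0},\quad\gamma=\frac{\delta}{2^{r+4}},
$$

$$
p=1+\frac1{r\Lambda},\qquad P=\Big\lceil\frac{8r\Lambda A^2}{\gamma^2}\Big\rceil,\qquad\kappa=\frac{\gamma^2}{4^{r+1}A^2}.
$$

Let $\rho$ be the largest reciprocal of an integer such that

$$
2r(L_0P+1)\sqrt\rho\le1/B,\qquad rP\sqrt\rho\,\ln(5\cdot2^\Lambda)\le\kappa/2. \tag{9}
$$

Then set

$$
N_0=\frac2\kappa\ln\big(BL_0(P+1)\big),\qquad\theta=\frac{\rho^{r+1}\gamma^2}{16r^3A^2},\qquad\zeta=\frac{\rho^r\gamma}{2^{r+2}r}.
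$$

Finally, take $\eta\le\zeta/B$ small enough for Proposition 3 with parameters $\theta$ and $\zeta/B$. All these numbers and their reciprocals are at most $\Lambda^{\mathcal O(1)}$.

Level $t$ has a weight vector $\mathbf s^t$, with support $U_t$ of size $N_t$. Its target, hypothesis and error are

$$
T_t=T\circ\mathbf s^t,\qquad \hat T_t=R_t+H_t,\qquad G_t=T_t-\hat T_t .
$$

A query $(\mathbf w,i)$ to $T_t$ means the query $(\mathbf s^t\mathbf w,i)$ to $T$.

> **Algorithm 1: Multilevel learning of a tensor**
>
> **Input:** an $\eta$-oracle $\mathsf O$ for $T$. Start with $t=0$ and $\mathbf s^0=\mathbf 1$.
>
> 1. While $N_t>N_0$:
>    - (a) Apply Proposition 3 to $T_t/B$ with parameters $\theta$ and $\zeta/B$. Multiply the outputs by $B$ to get $\mathbf a^t$ and $R_t$. Set $\mathbf a^t$ to zero outside $U_t$. Put $\mathcal V_t=\mathcal K(\mathbf a^t,\theta)$ and $H_t=0$.
>    - (b) On the $\lfloor N_t/2\rfloor$ vertices of $U_t$ with smallest $a^t_v$, draw $\xi^t_v$ independently and uniformly from $\{0,2\}$. Put $\xi^t_v=1$ elsewhere. Set $\mathbf s^{t+1}=\mathbf s^t\boldsymbol\xi^t$ and increase $t$.
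> 2. Put $L=t$. Query the indicator of each tuple inside $U_L$ to get an entrywise estimate $R_L$ of $T_L$. Put $H_L=0$.
> 3. While some $j<L$ and $\mathbf x\in\{\pm1\}^V$ satisfy $|(\hat T_j\circ\boldsymbol\xi^j-\hat T_{j+1})(\mathbf x)|>\delta$:
>    - (a) Estimate $G_{j+1}(\mathbf x)$ and $G_j(\boldsymbol\xi^j\mathbf x/2)$ with one query each. Let $(t,\mathbf y)$ be the level and vector whose estimate has larger modulus. If that estimate is negative, negate $\mathbf y$ on $V_1$.
>    - (b) For $i=1,\dots,r$, sample $F\subseteq U_t$ by keeping each vertex independently with probability $\rho$. Form the *probe* $\mathbf y\mathbf 1_F/\rho$. Let $\mathbf w$ equal $\mathbf y^+$ on the modes before $i$, $\mathbf 1$ on mode $i$, and the probe on the later modes. On $V_i$, set $\mathbf y^+=\operatorname{sgn}\hat{\mathbf z}$, where $\hat{\mathbf z}=\mathsf O(\mathbf s^t\mathbf w,i)-\mathsf M_i(\hat T_t\circ\mathbf w)$.
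>    - (c) Intersect $\mathcal V_t$ with $\{H:H(\mathbf y^+)\ge H_t(\mathbf y^+)+\gamma\}$. Replace $H_t$ by the element of $\mathcal V_t$ of least entrywise $\ell_p$ norm.
> 4. Return $\hat T_0$.
>
> **Abort** if Step 1 needs more than $L_0$ rounds, if $\|\mathbf a^t\|_1>A$, if Step 3(a) selects $t=L$, if $|F|>\sqrt\rho\,N_t$, or if $\mathcal V_t$ becomes empty.

Correctness rests on four properties.

- **P1 (Valid levels).** Step 1 does not abort. Every level satisfies $\|E\circ\mathbf s^t\|_1\le B$ and $\|T_t-R_t-D_t\|_\square\le\zeta$. Here $D_L=0$, and for $t<L$ the tensor $D_t\in\mathcal K(\mathbf a^t,\theta)$ is determined before $\boldsymbol\xi^t$ is drawn.
- **P2 (Few updates).** Each $H_t$ is replaced at most $P$ times.
- **P3 (Valid corrections).** Step 3 does not abort.
- **P4 (Errors survive subsampling).** For all $t<L$, throughout the run,

$$
\|D_t-H_t\|_\square\le\|(D_t-H_t)\circ\boldsymbol\xi^t\|_\square+\gamma .
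$$

**Proposition 4.** *P1 fails with probability at most $3/B$.*

*Proof.* Given the past, the $\xi^t_v$ are independent with mean one. So $\|E\circ\mathbf s^t\|_1$ is a nonnegative martingale starting at a value of at most 1. It ever exceeds $B$ with probability at most $1/B$.

As long as it does not, $(E\circ\mathbf s^t)/B$ is an envelope of $T_t/B$. The calls to Proposition 3 then fail with total probability at most $L_0\zeta/B\le1/B$. Zeroing $\mathbf a^t$ outside $U_t$ is harmless, since $D_t$ is supported inside $U_t$.

Each round has $\mathbb E[N_{t+1}\mid\text{past}]\le\frac56N_t$. More than $L_0$ rounds are therefore needed with probability at most $2^\Lambda(5/6)^{L_0}\le1/B$. Finally, Eq. (5) gives $\|T_L-R_L\|_1\le\eta B\le\zeta$. ∎

**Proposition 5.** *P2 always holds.*

*Proof.* For $1<p\le2$, the uniform convexity inequality of [21] states that

$$
\frac{\|H\|_p^2+\|H'\|_p^2}{2}\ge\Big\|\frac{H+H'}2\Big\|_p^2+(p-1)\Big\|\frac{H-H'}2\Big\|_p^2 .
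$$

Let $H$ and $H'$ be consecutive values of $H_t$. Their midpoint lies in the convex set on which $H$ has least norm. The new constraint gives $\|H-H'\|_1\ge\gamma$. There are at most $2^{r\Lambda}$ entries, so Hölder's inequality gives $\|H-H'\|_p\ge\gamma/2$. Hence

$$
\|H'\|_p^2-\|H\|_p^2\ge\frac{\gamma^2}{8r\Lambda}.
$$

Every element of $\mathcal V_t$ has $\|H\|_p\le\|H\|_1\le A$, so there are at most $P$ replacements. ∎

**Proposition 6.** *Given P1, property P3 fails with probability at most $1/B$.*

*Proof.* We show that $D_t$ stays in $\mathcal V_t$. Since $T_j\circ\boldsymbol\xi^j=T_{j+1}$, the discrepancy in Step 3 equals

$$
G_{j+1}(\mathbf x)-2^rG_j(\boldsymbol\xi^j\mathbf x/2).
$$

One of the two quantities in Step 3(a) therefore exceeds $\delta/2^{r+1}=8\gamma$ in modulus. Each is estimated to within $\zeta$. For the selected level, put $G=D_t-H_t$. Then

$$
G(\mathbf y)\ge8\gamma-3\zeta\ge3\gamma .
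$$

In particular $t\ne L$. The tensor $G$ lies in $\mathcal K(2\mathbf a^t,\theta)$ and is supported inside $U_t$.

Consider round $i$ of Step 3(b), conditioned on the past. Let $\mathbf z=\mathsf M_i(G\circ\mathbf w)$. Its mean $\mathbf z^*$ is the same marginal with $\mathbf y$ in place of the probe. Two terms of $z_v$ are independent unless their tuples share a vertex in a mode after $i$. Thus

$$
\operatorname{Var}z_v\le\rho^{-r}\sum_{i'>i}\ \sum_{u\in V_{i'}}\deg_G(u,v)^2\le4r\theta\rho^{-r}(a^t_v)^2 .
$$

Summing the standard deviations gives

$$
\mathbb E\|\mathbf z-\mathbf z^*\|_1\le2A\sqrt{r\theta\rho^{-r}}=\frac{\sqrt\rho\,\gamma}{2r}.
$$

By Markov's inequality, both $\|\mathbf z-\mathbf z^*\|_1\le\gamma/(2r)$ and $|F|\le\sqrt\rho\,N_t$ hold except with probability $2\sqrt\rho$. By Eqs. (4) and (5),

$$
\|\hat{\mathbf z}-\mathbf z\|_1\le\rho^{-r}(\zeta+\eta B)\le\frac{\gamma}{2r}.
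$$

Consequently,

$$
\langle\operatorname{sgn}\hat{\mathbf z},\mathbf z^*\rangle\ge\|\mathbf z^*\|_1-\frac{2\gamma}r\ge\langle\mathbf y|_{V_i},\mathbf z^*\rangle-\frac{2\gamma}r .
$$

So replacing $\mathbf y$ by $\mathbf y^+$ on mode $i$ lowers the value of $G$ by at most $2\gamma/r$. After all $r$ rounds, $G(\mathbf y^+)\ge\gamma$. This says that $D_t$ satisfies the new constraint, so $\mathcal V_t$ stays nonempty.

By P2, at most $r(L_0P+1)$ probes are drawn. The first inequality of Eq. (9) bounds the total failure probability by $1/B$. ∎

**Proposition 7.** *The probability that P1 holds and P4 fails is at most $1/B$.*

*Proof.* Fix a level $t$. Condition on the history just before $\boldsymbol\xi^t$ is drawn, and assume that the decomposition at this level succeeded. This fixes $\mathbf s^t$, $\mathbf a^t$, $R_t$ and $D_t$.

The oracle is a fixed map, and Steps 3(b) and 3(c) use $\mathbf y$ only through the probes. Every later value of $H_t$ is therefore determined by the sequence of probes used at level $t$.

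A probe has at most $\sqrt\rho\,N_t$ nonzero entries, each in $\{\pm1/\rho,\pm1/(2\rho)\}$. There are at most $(5N_t)^{\sqrt\rho N_t}$ possible probes. By P2 and Eq. (9), all values of $H_t$ lie in a family $\mathcal H\subseteq\mathcal K(\mathbf a^t,\theta)$ that does not depend on $\boldsymbol\xi^t$ and has size

$$
|\mathcal H|\le(P+1)(5N_t)^{rP\sqrt\rho N_t}\le(P+1)e^{\kappa N_t/2}.
$$

Fix $H\in\mathcal H$ and a sign vector $\mathbf x$ with $(D_t-H)(\mathbf x)=\|D_t-H\|_\square$. The random variable $(D_t-H)(\boldsymbol\xi^t\mathbf x)$ has this norm as its mean. Changing $\xi^t_v$ changes it by at most $c_v=2^{r+1}a_v^t$.

Every randomized vertex has $a^t_v\le2A/N_t$. The sum of $c_v^2$ over these vertices is thus at most $2\cdot4^{r+1}A^2/N_t$. McDiarmid's inequality [22] bounds the probability of falling more than $\gamma$ below the mean by

$$
\exp\Big(-\frac{2\gamma^2}{\sum_vc_v^2}\Big)\le e^{-\kappa N_t}.
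$$

Since $N_t>N_0$, a union bound over $\mathcal H$ gives at most $1/(BL_0)$. Summing over the levels proves the claim. ∎

Combining Propositions 4–7 closes the induction.

**Theorem 8.** *Every order $r\ge1$ is learnable.*

*Proof.* Properties P1–P4 hold together with probability at least $1-5/B\ge1-1/\Lambda$. When Step 3 ends, $\|G_t\circ\boldsymbol\xi^t-G_{t+1}\|_\square\le\delta$ for every $t<L$. By P1, P4 and Eq. (4),

$$
\|G_t\|_\square\le\|G_t\circ\boldsymbol\xi^t\|_\square+\gamma+(2^r+1)\zeta\le\|G_{t+1}\|_\square+\delta+2\gamma .
$$

As $\|G_L\|_\square\le\zeta$, we obtain

$$
\|T-\hat T_0\|_\square\le L_0(\delta+2\gamma)+\zeta\le1/\Lambda .
$$

The algorithm calls Proposition 3 at most $L_0$ times and makes at most $N_0^r+(r+2)(L_0P+1)$ other queries. The number of queries and their range are both $\Lambda^{\mathcal O(1)}$. ∎

## V. Resource analysis

We now answer the marginal queries of Algorithm 1 with the circuit of Section III.

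**Theorem 9 (Main theorem).** *For every $d$ there is a constant $C_d$ with the following property. Let $f$ be as in Eq. (1), with $1\le k\le n/2$. Given a positive $W\ge\|f\|_1$ and $0<\epsilon\le1/2$, a quantum algorithm makes at most*

$$
\left(\frac nk\cdot\frac{m\log_2 n}{\epsilon}\right)^{C_d}
$$

*calls to $\hat O_f$, all supported on feasible strings. With probability at least $0.9$, it outputs a classical description of a function $\tilde f$ such that*

$$
\max_{\mathbf x\in\mathcal S}|f(\mathbf x)-\tilde f(\mathbf x)|\le\epsilon W .
$$

*In particular, a minimizer of $\tilde f$ is within $2\epsilon W$ of the global optimum of $f$.*

*Proof.* Suppose first that $n$ is below the threshold in Theorem 1. Choose at most $(n+1)^d$ feasible points whose evaluation functionals, on polynomials of degree at most $d$, span those of all feasible points. Querying them determines $f$ on $\mathcal S$ within the stated budget.

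Otherwise apply Theorem 1 and query $f(\mathbf x^0)$. Learn each $T^s$ by Theorem 8, with $\Lambda=\log_2n+(\nu/\epsilon)^{C'}$, and set

$$
\tilde f(\mathbf x)=f(\mathbf x^0)+\sum_sc_s\hat T^s(\mathbf y^s(\mathbf x)).
$$

For a large enough constant $C'$, all runs succeed with probability at least $0.99$, and Eq. (4) bounds the total learning error by $\epsilon W/2$. Equation (6) accounts for the other half.

It remains to justify treating measured answers as a fixed oracle. Store each answer and reuse it if the query is repeated. Distinct queries use independent runs of the circuit, so we may imagine that the whole table of answers was drawn in advance. Replace every inaccurate or out-of-range entry by the exact marginal. The repaired table is an $\eta$-oracle, and it is independent of the coins of Algorithm 1.

If $Q$ marginal queries are made in total, the actual run differs from the run on the repaired table with probability at most $Q\beta$. Take $\beta=1/(100Q)$. Since $Q$, $b$ and $1/\eta$ are all $\Lambda^{\mathcal O(1)}$, Theorem 1(ii) gives the stated number of calls. ∎

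Each quantum run prepares a product state, makes at most $2^{d+1}$ oracle calls, uses $\mathcal O(n+m)$ other one- and two-qubit gates, and measures single qubits. Because the approximation is uniform, the same $\tilde f$ remains valid under any further constraints and after adding any known term to the objective.

**Corollary 10.** *A query bound of the form (2) suffices for each of the following tasks, with success probability at least $0.9$.*

*(a) Let $d\le k\le n/2$, and let $f$ be a sum of Boolean predicates of arity at most $d$ with unknown nonnegative integer weights. Find $\mathbf x\in\mathcal S$ with $f(\mathbf x)\ge(1-\epsilon)\max_{\mathcal S}f$. This includes weighted densest $k$-subgraph and $k$-subhypergraph, Max-Bisection, and cardinality-constrained Max-$d$-SAT.*

*(b) Let $g$ be the risk parity objective (3), with $\lambda\ge0$ and $m$-bit integer values on $\mathcal S$. Given $\hat O_g$ and a bound*

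$$
W\ge4n\sum_i\Big(\sum_j|\Sigma_{ij}|\Big)^2+\lambda\Big(\|\boldsymbol\mu\|_1+\tfrac12\sum_{i,j}|\Sigma_{ij}|\Big),
$$

*find $\mathbf x\in\mathcal S$ with $g(\mathbf x)\le\min_{\mathcal S}g+\epsilon W$.*

*Proof.* (a) Let $w$ be the total weight of the predicates that are not identically zero. We may assume $w\ge1$. Then $\|f\|_1\le3^dw$. A uniform point of $\mathcal S$ satisfies each such predicate with probability at least $(k/(dn))^d$. Hence

$$
(k/(dn))^dw\le\max_{\mathcal S}f\le2^m .
$$

Run Theorem 9 with accuracy $\epsilon(k/(3dn))^d/4$ and with $W=3^d2^j$, for each of the $m+\mathcal O(\log n)$ relevant values of $j$. Query a maximizer of each output and keep the best. The run with $w\le2^j<2w$ gives the claim.

(b) The polynomial $x_i(\boldsymbol\Sigma\mathbf x)_i$ has coefficient norm at most $\sum_j|\Sigma_{ij}|$. Expanding the squares gives $\|g\|_1\le W$. Apply Theorem 9 with accuracy $\epsilon/2$. ∎

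For $k=\Theta(n)$, $m=\mathcal O(\log n)$ and constant $\epsilon$, these bounds are polylogarithmic. The next theorem shows that the advantage is exponential, even when the answer is a single number. It also shows that neither $1/\epsilon$ nor $n/k$ can enter Eq. (2) subpolynomially.

**Theorem 11 (Lower bounds).** *The following hold for algorithms that succeed with probability at least $2/3$.*

*(a) There is a constant $\epsilon_0>0$ such that, for $d=2$, $k=n/2$ and $m=\mathcal O(\log n)$, estimating $\min_{\mathcal S}f$ to within $\epsilon_0W$ takes $n/\operatorname{polylog}n$ classical queries. This holds even if infeasible strings may be queried.*

*(b) For the same parameters, computing $\min_{\mathcal S}f$ exactly takes $\Omega(n/\log^2n)$ quantum queries, even when $\|f\|_1\le n^{\mathcal O(1)}$.*

*(c) For $d\le k\le n/2$, estimating $\min_{\mathcal S}f$ to within $W/3$ takes $\Omega((n/k)^{d/2})$ quantum queries to feasible strings.*

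*Proof.* In (a) and (b), we construct an unconstrained objective $f=f_A+f_B$ whose two parts are held by Alice and Bob. Padding with at least as many unused variables makes the constraint $k=n/2$ harmless.

(a) Deciding whether two subsets of $[N]$ intersect takes $\Omega(N)$ bits of randomized communication [23]. We may assume that both are nonempty. Fix a binary code for $[N]$ with length $\mathcal O(\log N)$ and relative distance $1/4$. Each player has a circuit of size $\mathcal O(N\log N)$ accepting exactly the codewords of their set.

We use the quasi-linear assignment tester of Dinur [24]. It converts a circuit of size $s$ into $s\operatorname{polylog}s$ constraints, each on $\mathcal O(1)$ input or auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an input has relative distance at least $1/8$ from all accepted inputs, every extension violates a constant fraction of them.

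Apply the tester to both circuits, with shared input bits and separate auxiliary bits. Let it give $n_A$ and $n_B$ constraints. Represent a constraint on bits $\mathbf u$ by the quadratic

$$
\sum_{\mathbf c}y_{\mathbf c}\big(\operatorname{dist}(\mathbf u,\mathbf c)-1\big),
$$

where $\operatorname{dist}$ is Hamming distance and there is a new bit $y_{\mathbf c}$ for each satisfying pattern $\mathbf c$. Its minimum over the new bits is $-1$ if the constraint holds, and $0$ otherwise.

Weight Alice's constraints by $n_B$ and Bob's by $n_A$. Then $n=N\operatorname{polylog}N$, and we may take $W=\mathcal O(n_An_B)$. If the sets intersect, the minimum is $-2n_An_B$. If they do not, every input is $1/8$-far from one player's codewords, and the minimum is larger by $\Omega(W)$. With shared randomness, the players simulate a classical query by exchanging $\mathcal O(\log n)$ bits. This proves (a).

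(b) Alice and Bob hold $\mathbf A,\mathbf B\in\{0,1\}^{N\times N}$. Deciding whether $\mathbf A+\mathbf B$ is singular over $\mathbb F_2$ takes $\Omega(N^2)$ qubits of communication [25, 26]. Put

$$
f=\|\mathbf A\mathbf u-\mathbf v-2\mathbf s\|_2^2+\|\mathbf B\mathbf u-\mathbf v-2\mathbf s'\|_2^2+(|\mathbf u|-1-s'')^2 .
$$

Here $\mathbf u,\mathbf v\in\{0,1\}^N$, and $s''$ and the entries of $\mathbf s,\mathbf s'$ are nonnegative integers written with $\lceil\log_2(N+1)\rceil$ bits. Thus $n=\Theta(N\log N)$. The minimum is zero exactly when $\mathbf A+\mathbf B$ is singular. A quantum query can be simulated with $\mathcal O(n)$ qubits of communication, so $\Omega(N^2/n)$ queries are needed.

(c) With $W=1$, the algorithm must distinguish $f=0$ from $f=-\prod_{i\in I}x_i$ for a uniform $d$-set $I$. On any fixed feasible string, the two oracles differ with probability at most $(k/n)^d$. By the hybrid argument [27], the final states after $Q$ queries have expected distance at most $2Q(k/n)^{d/2}$. This distance must be $\Omega(1)$. ∎

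The advantage in Theorem 9 concerns queries only. The exponent $C_d$ from our induction grows quickly with $d$. The search in Step 3 and the final optimization of $\tilde f$ may take exponential time. Corollary 10(a) cannot hold with polynomial running time unless $\mathsf{NP}\subseteq\mathsf{BQP}$, since approximating Max-Cut beyond $16/17$ is NP-hard [28].

## VI. Conclusion

We have shown that, at linear cardinality and constant accuracy, polylogarithmically many quantum queries to feasible strings determine any fixed-degree objective on the whole feasible set. Classical algorithms need almost linearly many queries just to estimate its optimal value. For exact quadratic optimization, Theorem 11(b) and classical interpolation limit the advantage to a quadratic one, up to logarithmic factors.

Two questions remain open. The first is the best exponent $C_d$. The second is whether $\tilde f$ can be constructed in polynomial time, so that only its optimization is computationally hard.

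## Appendix A: Estimating degrees from marginals

We use the Cauchy sketch of Indyk [29], in the product form of Indyk and McGregor [30]. Put $h=1/(32r)$. Given a standard Cauchy variable $c$, define $\hat c$ by rounding $c$ towards zero to a multiple of $h$, and by setting $\hat c=0$ if $|c|>2^\Lambda/h$. Then $\mathbb E|\hat c|\le K_0$ for some $1\le K_0=\mathcal O(\Lambda)$.

Let $S$ be a tensor on at most $2^\Lambda$ vertices. Form $S'$ by summing out one mode against independent copies of $\hat c$. We claim that

$$
h\|S\|_1\le\|S'\|_1\le(K_0/h)\|S\|_1 \tag{A1}
$$

except with probability $8h=1/(4r)$.

The upper bound fails with probability at most $h$, by Markov's inequality.

For the lower bound, first use the unmodified Cauchy variables. Each entry of the result is distributed as the $\ell_1$ norm of its fibre times a standard Cauchy variable. That variable has modulus below $4h$ with probability less than $3h$. By Markov's inequality, the fibres where this happens carry at least half of $\|S\|_1$ with probability at most $6h$. Otherwise the result has norm at least $2h\|S\|_1$. Truncation occurs with probability at most $h$, and rounding changes the norm by at most $h\|S\|_1$. This proves Eq. (A1).

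Now let $V_i\subseteq X\subseteq V$. Let $\mathbf w$ equal $1$ on $V_i$, independent copies of $\hat c$ on $X\setminus V_i$, and $0$ elsewhere. Apply Eq. (A1) to the $r-1$ other modes in turn. For each $v\in V_i$, with probability at least $3/4$,

$$
\deg_{T\circ\mathbf 1_X}(v)\le h^{1-r}\,|\mathsf M_i(T\circ\mathbf w)_v|\le K\deg_{T\circ\mathbf 1_X}(v),\qquad K=(K_0/h^2)^{r-1}.
$$

The median over an odd number $J$ of independent repetitions satisfies the same bounds except with probability $e^{-\Omega(J)}$. Each query has range $\mathcal O(\Lambda)$ and satisfies $\mathbb E\|E\circ\mathbf w\|_1\le K_0^{r-1}\le K$, as Proposition 3 requires.
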